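# On the Minimum Size of the MacWilliams Identity for Classical and Quantum Convolutional Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MacWilliams identity for a convolutional code (CC) with $m$ memory symbols over $\mathbb F_q$ relates two matrices of size $q^m$. We ask how small a matrix can be if its powers still generate the free-distance enumerator, with path lengths recorded. For binary codes we show that no reduction is possible in general: for all $m\ge1$ and $0<k<n$, an explicit $(n,k,m)$ code needs size exactly $2^m$. Moreover, almost all binary codes of rate $1/n$ need size $2^{(1-o(1))m}$. Over $\mathbb F_q$, size $1+(q^m-1)/(q-1)$ always suffices. It is necessary for the input-parity enumerator of every recursive systematic rate-$1/2$ encoder with a primitive feedback polynomial of degree $m$. It is also necessary for Hamming enumerators when the length may depend on $m$, and size at least $q^{m-1}$ is already needed at length $q^2+q$ for $m\ge3$. Finally, for every $m$ there is a quantum CC with $m$ memory qubits, of length depending on $m$, that needs the full size $4^m$.

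## I. Introduction

The MacWilliams identity for a linear block code transforms one polynomial into another [1]. For convolutional codes (CCs), the counterpart of this polynomial is the free-distance enumerator, and Shearer and McEliece showed that it obeys no such identity [2]. The remedy has been to enlarge the enumerator to the weight adjacency matrix (WAM), which has a row and a column for each encoder state [3]. Gluesing-Luerssen and Schneider proved a MacWilliams identity for WAMs [4], and Forney extended it to codes on graphs [5]. Lai, Hsieh, and Lu gave a direct proof, obtained identities for input-parity WAMs (IPWAMs) and for quantum CCs, and showed how the scalar enumerators descend from these matrices [6].

The matrices in these identities are exponentially large in the number $m$ of memory symbols, so one would like to replace them by smaller ones. The known results give upper bounds. Shi and Wesel reduce the state diagram before computing a generating function [7]. Bocharova, Hug, Johannesson, and Kudryashov derive a recursion for the spectra of terminated codes and their duals, whose order is at most the rank of the WAM [8]. Minimality of the encoder does not give a matching lower bound, because an enumerator forgets the edge labels. For instance, the direct sum of $m$ copies of a two-state code has $2^m$ states, while its path counts satisfy a recursion of order at most $m+1$. We know of no earlier exponential lower bound.

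This paper studies the smallest size of a matrix whose powers generate the zero-to-zero path counts of a CC. We call this size the *order* of the code. The entries of the matrix may be arbitrary and need not come from a state diagram. For binary codes we prove the following.

- For all $m\ge1$ and $0<k<n$, an explicit $(n,k,m)$ code and its dual have order exactly $2^m$ (Theorem 6). Their tail-biting enumerators also need a recursion of order $2^m$, so the bound of [8] is attained at every rate.
- For every $\epsilon>0$, almost all $(n,1,m)$ codes have order at least $2^{(1-\epsilon)m}$ as $m\to\infty$ (Theorem 10).

Over $\mathbb F_q$, scalar symmetry shrinks the identity to size $1+(q^m-1)/(q-1)$. We show that this is optimal for IPWAMs at rate $1/2$, and for Hamming WAMs of unrestricted length (Theorem 12). At the fixed length $q^2+q$ it is optimal up to a factor of about $q/(q-1)$ (Theorem 13). For quantum CCs of unrestricted length, the size $4^m$ in [6] is optimal (Theorem 14).

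Our binary proofs set the weight variable equal to $i=\sqrt{-1}$. The path counts then become quadratic Gauss sums, whose absolute values are classical [9]. Reducing them modulo $1+i$ gives Toeplitz determinants over $\mathbb F_2$, to which Widom's formula applies [10]. Alekseyev and Khomovsky used that formula to bound the recursion order of symmetric banded Toeplitz determinants by $(3^m+1)/2$ [11]. We show that in characteristic two all but $2^m$ terms cancel, and that the remaining terms can be kept distinct. For typical codes we use a unitary transfer matrix instead. Related matrices appear in the work of Chirvasitu and Cusick on quadratic Boolean functions [12], and our moment count resembles one of Kurlberg and Rudnick [13].

The paper is organized as follows. Sec. II defines the order and gives the upper bound. Binary codes of full order are constructed in Sec. III, and typical binary codes are treated in Sec. IV. Input-parity enumerators and general fields are considered in Sec. V, and quantum codes in Sec. VI. Sec. VII concludes.

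## II. The Order of a Weight Generating Function

### A. Weight Adjacency Matrices

We use the conventions and the Dirac notation of [6]. An $(n,k,m)$ CC $\mathcal C$ over $\mathbb F_q$ is given by a minimal basic encoder $G(D)$ with $m\ge1$ memory symbols. The entry $\langle\mathbf w|\Lambda_{\mathcal C}(y)|\mathbf w'\rangle$ of its WAM is the sum of $y^{\mathrm{wt}(\mathbf p)}$ over the transitions from $\mathbf w$ to $\mathbf w'$, where $\mathbf p$ is the output. Let
$$
W_N(y)=\langle\mathbf 0|\Lambda_{\mathcal C}(y)^N|\mathbf 0\rangle,\qquad W(y,D)=\sum_{N\ge0}W_N(y)D^N .
$$
The free-distance enumerator counts the nonzero paths that visit the zero state only at their two ends. It satisfies
$$
W_{\rm free}(y,D)=1-D-\frac1{W(y,D)}. \tag{1}
$$
The MacWilliams identity [4]–[6] is
$$
\Lambda_{\mathcal C^\perp}(y)=\frac{(1+(q-1)y)^n}{q^{k}}\,\mathcal F\,\Lambda_{\mathcal C}\!\left(\frac{1-y}{1+(q-1)y}\right)\mathcal F^{-1}, \tag{2}
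$$
where $\mathcal F$ is the Fourier transform on $\mathbb F_q^m$ and duality is defined by $G(D)H(D^{-1})^T=0$. For a systematic encoder, the IPWAM $\Lambda^{IP}(x,y)$ marks information weight by $x$ and parity weight by $y$. The enumerators $W_N^{IP}$ are defined from it in the same way.

When $k=1$, the encoder $G=(g_1,\dots,g_n)$ has coprime entries of maximum degree $m$, and the state at time $t$ is $(u_{t-1},\dots,u_{t-m})$. In this case
$$
W_{K+m}(y)=\sum_{\deg u<K}y^{\mathrm{wt}(uG)}. \tag{3}
$$

### B. The Order and an Upper Bound

**Definition 1.** The *order* of a sequence $(s_N)_{N\ge0}$ over a field is the rank of the Hankel matrix $(s_{j+l})_{j,l\ge0}$. The order $\rho(\mathcal C)$ of a CC is that of $(W_N(y))$ over $\mathbb C(y)$. The input-parity order is that of $(W^{IP}_N(x,y))$ over $\mathbb C(x,y)$.

By Kronecker's theorem, the order is the least degree of a monic polynomial that annihilates the sequence. It is also the least size of a matrix $A$, over any extension field, such that
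$$
s_N=\langle\phi|A^N|\psi\rangle\qquad(N\ge0)
$$
for some vectors $\langle\phi|$ and $|\psi\rangle$. Thus $\rho(\mathcal C)$ bounds from below the size of every substitute for the WAM from which $W$ and $W_{\rm free}$ are derived in this way.

We will use three facts, which follow from looking at Hankel minors.

1. Deleting initial terms, or applying a ring homomorphism to all terms, does not increase the order.
2. Replacing $s_N$ by $cb^Ns_N$ with $b,c\ne0$ does not change the order.
3. If the $c_l$ are nonzero and the $\lambda_l$ are distinct and nonzero, then $\sum_{l=1}^rc_l\lambda_l^N$ has order $r$. The first $r\times r$ Hankel minor of each of its tails is nonzero.

The order can be read off from the free-distance enumerator itself.

**Lemma 1.** As a rational function of $D$ in lowest terms, $W_{\rm free}(y,D)/D$ has degree $\rho(\mathcal C)-1$.

*Proof.* Put $\lambda=1/D$. Since $W_0=1$, we have $DW=Q(\lambda)/P(\lambda)$ for coprime monic polynomials $P$ and $Q$ of degrees $\rho$ and $\rho-1$. By (1), $W_{\rm free}/D=((\lambda-1)Q-P)/Q$. This fraction is in lowest terms, and its numerator has degree at most $\rho-1$. ∎

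The following reduction by symmetry is the only upper bound we need.

**Lemma 2.** Let $\mathcal H_0$ be spanned by $|\mathbf 0\rangle$ and the vectors $\sum_{\beta\in\mathbb F_q^*}|\beta\mathbf w\rangle$, $\mathbf w\neq\mathbf 0$. The WAM, the IPWAM, and $\mathcal F$ preserve $\mathcal H_0$. Hence (2) restricts to $\mathcal H_0$, and both orders are at most
$$
\dim\mathcal H_0=1+\frac{q^m-1}{q-1}.
$$

*Proof.* The space $\mathcal H_0$ consists of the vectors fixed by all the permutations $\Pi_\beta:|\mathbf w\rangle\mapsto|\beta\mathbf w\rangle$. Scaling a transition preserves its weights, so the WAM and the IPWAM commute with $\Pi_\beta$. Also $\mathcal F\Pi_\beta=\Pi_{1/\beta}\mathcal F$. The bound follows because $|\mathbf 0\rangle\in\mathcal H_0$. ∎

## III. Binary Convolutional Codes of Full Order

In this section and the next, $q=2$. For a Laurent polynomial $v$ we write $\bar v=v(D^{-1})$, and we call $v$ *symmetric* if $\bar v=v$.

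**Definition 2.** The *autocorrelation* of $G=(g_1,\dots,g_n)$ is the symmetric Laurent polynomial
$$
f=g_1\bar g_1+\dots+g_n\bar g_n=\sum_{|j|\le m}f_jD^j\in\mathbb F_2[D,D^{-1}].
$$
Let $T_K=(f_{j-l})_{0\le j,l<K}$ and $\Delta_K=\det T_K\in\mathbb F_2$.

The matrix $T_K$ is the Gram matrix of the codewords $G,DG,\dots,D^{K-1}G$.

### A. Path Counts and Toeplitz Determinants

The next lemma is the standard evaluation of a quadratic Gauss sum (compare [9]), applied to (3).

**Lemma 3.** For $K\ge1$, the number $|W_{K+m}(i)|^2$ is $0$ or $2^K|\ker T_K|$. Moreover, $c_K=W_{K+m}(i)/(1+i)^K$ lies in $\mathbb Z[i]$, and
$$
c_K\equiv\Delta_K\pmod{1+i}.
$$

*Proof.* Binary vectors satisfy
$$
\mathrm{wt}(\mathbf c+\mathbf c')\equiv\mathrm{wt}(\mathbf c)+\mathrm{wt}(\mathbf c')+2\,\mathbf c\cdot\mathbf c'\pmod 4. \tag{4}
$$
Identifying polynomials of degree less than $K$ with row vectors, we have
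$$
\begin{aligned}
|W_{K+m}(i)|^2&\overset{(a)}=\sum_{u,v}i^{\mathrm{wt}((u+v)G)-\mathrm{wt}(uG)}\\
&\overset{(b)}=\sum_vi^{\mathrm{wt}(vG)}\sum_u(-1)^{uT_Kv^T}
=2^K\sum_{v\in\ker T_K}i^{\mathrm{wt}(vG)},
\end{aligned}
$$
where $(a)$ is by (3) and $(b)$ is by (4). By (4) again, the last summand is a character of $\ker T_K$, so the sum is $0$ or $|\ker T_K|$. It equals $1$ exactly when $T_K$ is invertible. A Gaussian integer of norm $2^j$ is a unit times $(1+i)^j$, and the remaining claims follow. ∎

We recall Widom's formula [10]. Suppose $f=D^{-m}\prod_{\alpha\in\mathcal R}(D-\alpha)$, where $\mathcal R$ consists of $2m$ distinct elements. Then for $K\ge1$,
$$
\det(f_{j-l})_{0\le j,l<K}=(-1)^{mK}\sum_{S\subset\mathcal R,\ |S|=m}\frac{\alpha_S^{K+m}}{R_S}, \tag{5}
$$
where
$$
\alpha_S=\prod_{\alpha\in S}\alpha,\qquad R_S=\prod_{\alpha\in S,\ \beta\in\mathcal R\setminus S}(\alpha-\beta).
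$$
After the denominators are cleared, (5) is a polynomial identity over $\mathbb Z$ in the roots. It therefore holds over every field.

Now let $f$ be a binary autocorrelation with $2m$ distinct nonzero roots, so that $f_m=1$. Inversion acts on $\mathcal R$, and its only possible fixed point is $1$. Since $|\mathcal R|$ is even, there is no fixed point, and $\mathcal R$ splits into $m$ pairs $\{\alpha,\alpha^{-1}\}$. A *transversal* is a subset of $\mathcal R$ containing exactly one element of each pair.

**Lemma 4.** If $f$ has $2m$ distinct nonzero roots, then
$$
\Delta_K=\sum_{S\ \text{transversal}}\frac{\alpha_S^{K+m}}{R_S}\qquad(K\ge1).
$$

*Proof.* Consider the involution $S\mapsto S^*=\{\beta^{-1}:\beta\in\mathcal R\setminus S\}$ on the $m$-element subsets of $\mathcal R$. Its fixed points are the transversals. The product of all the roots is $1$, so $\alpha_{S^*}=\alpha_S$. Also
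$$
R_{S^*}=\prod_{\alpha\in S,\ \beta\notin S}(\beta^{-1}-\alpha^{-1})=\frac{R_S}{(\alpha_S\,\alpha_{\mathcal R\setminus S})^m}=R_S .
$$
Thus the terms of (5) indexed by $S$ and $S^*$ are equal. In characteristic two they cancel whenever $S\ne S^*$. ∎

### B. The Exact Lower Bound

**Theorem 5.** Suppose the autocorrelation of a binary $(n,1,m)$ CC $\mathcal C$ has $2m$ distinct nonzero roots, and the $2^m$ products $\alpha_S$ over transversals are distinct. Then $\rho(\mathcal C)=2^m$. Moreover, the WAMs of $\mathcal C$ and $\mathcal C^\perp$ each have $2^m$ distinct nonzero eigenvalues.

*Proof.* Let $r=2^m$. By Lemma 4 and Fact 3, the determinant $\det(\Delta_{1+j+l})_{0\le j,l<r}$ is nonzero. By Lemma 3,
$$
\det(c_{1+j+l})_{0\le j,l<r}\not\equiv0\pmod{1+i}. \tag{6}
$$
Facts 1 and 2 give $\rho(\mathcal C)\ge r$, and Lemma 2 gives equality.

Let $\chi$ be the characteristic polynomial of $\Lambda_{\mathcal C}(i)/(1+i)$. It annihilates $(c_K)$, so its lower coefficients solve a linear system over $\mathbb Z[i]$ with the matrix in (6). By Cramer's rule, they lie in the localization of $\mathbb Z[i]$ at $1+i$. The reduction of $\chi$ modulo $1+i$ is monic of degree $r$ and annihilates $(\Delta_K)$. Hence it equals $\prod_S(\lambda-\alpha_S)$, taken over the transversals.

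It follows that $\chi$ has nonzero discriminant and nonzero constant term. The same then holds for the characteristic polynomial of $\Lambda_{\mathcal C}(y)$, and by (2) for that of $\Lambda_{\mathcal C^\perp}(y)$. ∎

The tail-biting enumerator of length $N$ is $\mathrm{Tr}\,\Lambda_{\mathcal C}(y)^N$ [5]. Under the hypotheses of Theorem 5, this sequence has order $2^m$ by Fact 3.

**Theorem 6.** For all $m\ge1$ and $0<k<n$, there is a binary $(n,k,m)$ CC $\mathcal C$ with
$$
\rho(\mathcal C)=\rho(\mathcal C^\perp)=2^m,
$$
and the tail-biting enumerators of both codes have order $2^m$.

For $(n,k)=(2,1)$, such a code is obtained as follows. Write the minimal polynomial over $\mathbb F_2$ of an element of multiplicative order $2^m+1$ as $D^m\sum_{|j|\le m}f_jD^j$, and take
$$
G=(1+g,\ g),\qquad g=f_1D+f_2D^2+\dots+f_mD^m. \tag{7}
$$

*Proof.* Let $\alpha$ have order $2^m+1$. The order of $2$ modulo $2^m+1$ is $2m$, and $\alpha^{2^m}=\alpha^{-1}$. The conjugates of $\alpha$ are therefore the $2m$ elements $\alpha^{\pm2^j}$, $0\le j<m$. Hence $f=\sum_jf_jD^j$ is symmetric with $f_m=1$. Since $1$ is not a root, $f_0=f(1)=1$.

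The entries of $G$ are coprime and have degree $m$. Its autocorrelation is
$$
(1+g)(1+\bar g)+g\bar g=1+g+\bar g=f .
$$
The transversal products are $\alpha^e$ with $e=\sum_{j<m}\pm2^j$. These exponents are exactly the $2^m$ odd integers with $|e|<2^m$. Two of them differ by $2s$ with $0<|s|<2^m$, and this is not a multiple of the odd number $2^m+1$. So the products are distinct, and Theorem 5 applies.

The dual of (7) is generated by $D^m(\bar g,\,1+\bar g)$, which has the same autocorrelation. Thus Theorem 5 also applies to the dual.

For general $(n,k)$, take the direct sum with any $[n-2,k-1]$ block code. This multiplies the WAM by the weight enumerator of the block code, and multiplies the dual WAM by the weight enumerator of its dual. By Fact 2, no order changes. ∎

The encoders (7) are of the quick-look-in type of Massey and Costello [14]. The proof also shows that *every* $(n,1,m)$ code with the same autocorrelation has order $2^m$.

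**Example 1.** For $m=4$, the roots of $D^8+D^5+D^4+D^3+1$ have order $17$. Hence $G=(1+D+D^4,\ D+D^4)$ has order $16$.

**Example 2.** The standard rate-$1/3$ code with $m=5$ and octal generators $(47,53,75)$ [15] has
$$
G=(1+D^3+D^4+D^5,\ \ 1+D^2+D^4+D^5,\ \ 1+D+D^2+D^3+D^5).
$$
Here $D^5f=D^{10}+D^9+D^5+D+1$. The product of this polynomial with $D^{10}+D^7+D^5+D^3+1$ is the $33$rd cyclotomic polynomial modulo $2$, so its roots have order $33$. Thus no matrix of size less than $32$ generates the path counts of this code.

## IV. The Order of a Typical Binary Code

For a general code, some transversal products coincide and their coefficients in Lemma 4 may cancel. We therefore replace reduction modulo $1+i$ by a positivity argument.

### A. A Bound in Terms of the Period

For $0\ne f\in\mathbb F_2[D,D^{-1}]$, let $\mathrm{per}(f)$ be the multiplicative order of $D$ modulo $f$. Let $\delta(j)$ be the largest number of divisors of a nonzero binary polynomial of degree at most $j$. The usual divisor bound gives $\delta(j)=2^{o(j)}$.

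**Theorem 7.** Suppose the autocorrelation $f$ of a binary $(n,1,m)$ CC $\mathcal C$ has highest term $D^\mu$ with $\mu\ge1$. Then
$$
\frac1{\rho(\mathcal C)}\le\frac1{2^\mu}+\frac{\delta(3\mu)^2}{\mathrm{per}(f)}.
$$

*Proof.* Define an operator $U$ on $\mathbb C^{2^\mu}$ by
$$
\langle s_1,\dots,s_\mu|U|s_0,\dots,s_{\mu-1}\rangle=\frac1{\sqrt2}\,i^{s_0\mathrm{wt}(G)}(-1)^{s_0(f_1s_1+\dots+f_\mu s_\mu)}
$$
for $s_0,\dots,s_\mu\in\{0,1\}$, with all other entries zero. Fix $s_1,\dots,s_{\mu-1}$. Since $f_\mu=1$, the $2\times2$ block indexed by $s_\mu$ and $s_0$ is a normalized Hadamard matrix times a diagonal unitary matrix. Hence $U$ is unitary.

Repeated use of (4) gives
$$
\mathrm{wt}(uG)\equiv\mathrm{wt}(G)\sum_tu_t+2\sum_t\sum_{j=1}^\mu f_ju_tu_{t-j}\pmod4 .
$$
Therefore $a_N=\langle\mathbf 0|U^N|\mathbf 0\rangle$ satisfies
$$
a_{K+\mu}=2^{-(K+\mu)/2}\,W_{K+m}(i).
$$
By the spectral theorem, $a_N=\sum_{l=1}^rp_l\lambda_l^N$, where the $\lambda_l$ are distinct and of modulus one, $p_l>0$, and $\sum_lp_l=1$. Facts 1–3 give $\rho(\mathcal C)\ge r$. Write $\operatorname{avg}_K$ for the limit of the averages over $1\le K\le K_0$ as $K_0\to\infty$. Then
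$$
\frac1{\rho(\mathcal C)}\le\frac1r\overset{(a)}\le\sum_lp_l^2\overset{(b)}=\operatorname{avg}_K|a_{K+\mu}|^2, \tag{8}
$$
where $(a)$ is the Cauchy–Schwarz inequality and $(b)$ holds because the $\lambda_l$ are distinct. By Lemma 3, $|a_{K+\mu}|^2\le2^{-\mu}|\ker T_K|$, so it remains to count kernel vectors.

Let $0\ne u\in\ker T_K$. The coefficients of $D^0,\dots,D^{K-1}$ in $uf$ vanish, so
$$
D^\mu uf=v+D^{K+\mu}v',\qquad\deg v,\ \deg v'<\mu .
$$
The pair $(v,v')$ determines $u$. A nonzero multiple of $f$ has exponents spanning a range of at least $2\mu$, so neither $v$ nor $v'$ is zero. We also have
$$
v\equiv D^{K+\mu}v'\pmod f. \tag{9}
$$
Multiplying (9) by its conjugate gives $v\bar v\equiv v'\bar v'\pmod f$. Both sides have exponents strictly between $-\mu$ and $\mu$, so they are equal. Thus $v'$ divides the polynomial $D^{2\mu}v\bar v$. For each $v$, at most $\delta(3\mu)$ polynomials $v'$ can therefore occur, whatever the value of $K$.

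Fix $(v,v')$ and put $e=\gcd(v,D^\mu f)$. The values of $K$ satisfying (9) lie in at most one residue class modulo $\mathrm{per}(f/e)$. The kernel of the reduction map from the units modulo $f$ to the units modulo $f/e$ has at most $2^{\deg e}$ elements. Hence $\mathrm{per}(f)\le2^{\deg e}\,\mathrm{per}(f/e)$, and these values of $K$ have density at most $2^{\deg e}/\mathrm{per}(f)$.

There are at most $\delta(3\mu)$ choices for $e$. For each, there are at most $2^{\mu-\deg e}$ choices for $v$. Including the zero vector, we obtain
$$
\operatorname{avg}_K|a_{K+\mu}|^2\le2^{-\mu}\left(1+\frac{\delta(3\mu)^2\,2^\mu}{\mathrm{per}(f)}\right).
$$
The theorem now follows from (8). ∎

### B. The Period of a Random Autocorrelation

Let $\mathcal S_m$ be the $(m+1)$-dimensional space of symmetric binary Laurent polynomials with exponents in $[-m,m]$. Its elements are the $F(z)$ with $z=D+D^{-1}$ and $\deg F\le m$. Logarithms are to base $2$.

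The next lemma adapts the argument of Erdős and Turán for the order of a random permutation [16].

**Lemma 8.** For every $\epsilon>0$, all but a fraction $o(1)$ of the nonzero $f\in\mathcal S_m$ satisfy $\mathrm{per}(f)\ge2^{(1-\epsilon)m}$ as $m\to\infty$.

*Proof.* Let $F$ be uniform among the nonzero polynomials of degree at most $m$. A fixed polynomial $Q$ divides $F$ with probability at most $2^{-\deg Q}$.

For each irreducible $P$ of degree $d$, choose $\alpha$ with $P(\alpha+\alpha^{-1})=0$, and let $\theta(P)$ be its multiplicative order. Since $\alpha^{2^d}\in\{\alpha,\alpha^{-1}\}$, the number $\theta(P)$ divides $2^d-1$ or $2^d+1$. If $P\mid F$, then $\theta(P)\mid\mathrm{per}(f)$.

The least common multiple of a list of integers is at least their product divided by the product of their pairwise greatest common divisors, as one checks prime by prime. Therefore $m-\log\mathrm{per}(f)\le X_1+X_2+X_3$, where
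$$
\begin{aligned}
X_1&=m-\sum_{P\mid F}\deg P,\\
X_2&=\sum_{P\mid F}\max\{0,\ \deg P-\log\theta(P)\},\\
X_3&=\sum_{P\ne P',\ PP'\mid F}\log\gcd(\theta(P),\theta(P')).
\end{aligned}
$$
Here $P$ and $P'$ run over irreducible polynomials. All three variables are nonnegative, so by Markov's inequality it suffices to show that each has mean $o(m)$.

First, there are at most $2^d/d$ irreducible polynomials of degree $d$. Hence
$$
\mathbb E X_1\le\mathbb E(m-\deg F)+\sum_P\sum_{j\ge2}2^{-j\deg P}\deg P=O(1).
$$

Next, fix $\eta>0$. The integers $2^d\pm1$ have $2^{o(d)}$ divisors, and at most $t$ elements have multiplicative order $t$. Thus at most $2^{(1-\eta+o(1))d}$ irreducible polynomials of degree $d$ have $\theta(P)\le2^{(1-\eta)d}$. They contribute at most $\sum_dd\,2^{-\eta d+o(d)}=O_\eta(1)$ to $\mathbb E X_2$. The other irreducible factors contribute at most $\eta m$. Since $\eta$ is arbitrary, $\mathbb E X_2=o(m)$.

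Finally, if $P$ and $P'$ have degrees $d$ and $d'$, then $\gcd(\theta(P),\theta(P'))$ divides $2^{2\gcd(d,d')}-1$. Hence
$$
\mathbb E X_3\le\sum_{d,d'\le m}\frac{2\gcd(d,d')}{dd'}=O(\log^3m).\qquad∎
$$

The autocorrelation of a random encoder is not uniform on $\mathcal S_m$. However, it rarely falls in a small set.

**Lemma 9.** Let $n\ge2$, and let $g_1,\dots,g_n$ be independent uniform binary polynomials of degree at most $m$. For every $E\subset\mathcal S_m$,
$$
\Pr\Big[\sum_jg_j\bar g_j\in E\Big]\le7\sqrt{|E|/|\mathcal S_m|}.
$$

*Proof.* For a linear functional $\xi$ on $\mathcal S_m$, put $\varphi(\xi)=\mathbb E(-1)^{\xi(g_1\bar g_1)}$. By Parseval's identity and the Cauchy–Schwarz inequality, the square of the probability is at most
$$
\frac{|E|}{|\mathcal S_m|}\sum_\xi\varphi(\xi)^{2n}\le\frac{|E|}{|\mathcal S_m|}\sum_\xi\varphi(\xi)^4 .
$$
Let $r(\xi)$ be the rank of the bilinear form $\xi(u\bar v+\bar uv)$ on the polynomials of degree at most $m$. Squaring the sum as in Lemma 3 gives $\varphi(\xi)^2\le2^{-r(\xi)}$. We claim that at most $(r+1)^22^{r+2}$ functionals have $r(\xi)=r$. This is enough, because then
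$$
\sum_\xi\varphi(\xi)^4\le4\sum_{r\ge0}(r+1)^22^{-r}=48 .
$$

The claim is trivial for $r=m+1$. If $r\le m$, the radical of the form contains some $u\ne0$ with $\deg u\le r$. Then $\xi$ vanishes on the image of $v\mapsto u\bar v+\bar uv$. This is a linear map between spaces of equal dimension, so the number of functionals vanishing on its image equals the size of its kernel. It therefore suffices to count the pairs of polynomials $(u,v)$ with
$$
u\ne0,\qquad\deg u\le r,\qquad u\bar v=\bar uv .
$$

For such a pair, $v/u$ is invariant under $D\mapsto D^{-1}$. Hence $v/u=Q(z)/P(z)$ with $P$ and $Q$ coprime. Put $j=\deg P$ and $h=\max\{\deg P,\deg Q\}$. The polynomials $D^hP(z)$ and $D^hQ(z)$ are coprime in $\mathbb F_2[D]$, so
$$
(u,v)=c\cdot(D^hP(z),\ D^hQ(z))
$$
for a polynomial $c$ of degree at most $r-h-j$. For given $h$ and $j$, there are at most $2^j\cdot2^{h+1}\cdot2^{r+1-h-j}=2^{r+2}$ choices of $(P,Q,c)$. Since $0\le h,j\le r$, the claim follows. ∎

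**Theorem 10.** For every $\epsilon>0$, the fraction of binary $(n,1,m)$ CCs with
$$
\rho(\mathcal C)\ge2^{(1-\epsilon)m}
$$
tends to $1$ as $m\to\infty$, uniformly in $n\ge2$.

*Proof.* We may assume $\epsilon<1$. Choose $G$ as in Lemma 9. The binary $(n,1,m)$ codes correspond bijectively to the outcomes whose entries are coprime and have maximum degree $m$. This event has probability at least $3/8$, since $3\cdot2^{2m-1}$ of the $4^{m+1}$ pairs $(g_1,g_2)$ already have these properties.

Let $E$ consist of $0$ and those $f\in\mathcal S_m$ for which $\mu<(1-\epsilon/2)m$ or $\mathrm{per}(f)<2^{(1-\epsilon/2)m}$. By Lemma 8, $|E|/|\mathcal S_m|\to0$. By Lemma 9, the fraction of codes with autocorrelation in $E$ tends to $0$, uniformly in $n$. For every other code, Theorem 7 gives
$$
\rho(\mathcal C)\ge\frac{2^{(1-\epsilon/2)m}}{1+\delta(3m)^2},
$$
which exceeds $2^{(1-\epsilon)m}$ for large $m$. ∎

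## V. Input-Parity Enumerators and General Fields

### A. Recursive Systematic Encoders

A primitive feedback polynomial produces one long cycle of zero-input transitions. This property is familiar from the design of turbo codes [17]. We show that it forces the characteristic polynomial to be irreducible.

**Lemma 11.** Let $A(x,y)=A_0(y)+xA_1(y)$ be a polynomial matrix with rows and columns indexed by $0,\dots,\tau$, where $\tau\ge1$. Suppose that:

1. $A_0=(1)\oplus B$, where $B$ has characteristic polynomial $\lambda^\tau-y^w$ with $w\ge1$ and $\gcd(w,\tau)=1$;
2. the $(0,0)$ entry of $A_1$ is zero;
3. $1$ is not an eigenvalue of $A(1,1)$.

Then for all large $J$, the characteristic polynomial $\chi(\lambda)$ of $A(y^J,y)$ is irreducible over $\mathbb C(y)$.

*Proof.* For $J>w$ we have
$$
\chi\equiv(\lambda-1)(\lambda^\tau-y^w)\pmod{y^J}.
$$
Its Newton polygon at $y=0$ shows that $\chi$ has $\tau$ roots of valuation $w/\tau$ and one root $\ell$ of valuation zero. A root of valuation $w/\tau$ has degree at least $\tau$ over $\mathbb C((y))$. So if $\chi$ is reducible, then $\ell\in\mathbb C(y)$. Since $\chi$ is monic, this gives $\ell\in\mathbb C[y]$, with $\ell(0)=1$.

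The off-diagonal entries in row $0$ and column $0$ of $A(y^J,y)$ are divisible by $y^J$. Therefore
$$
\chi(\lambda)\equiv(\lambda-1)\chi_0(\lambda)\pmod{y^{2J}},
$$
where $\chi_0$ is the characteristic polynomial of the remaining block. At $y=0$ we have $\chi_0(\ell)=1$, so $\ell\equiv1\pmod{y^{2J}}$.

On the other hand, an eigenvalue is bounded by the matrix norm. Letting $y\to\infty$ gives $\deg\ell\le J+c$, with $c$ independent of $J$. For $J>c$ this forces $\ell=1$, which contradicts condition 3. ∎

If a matrix has an irreducible characteristic polynomial, then the sequence of $(0,0)$ entries of its powers has order equal to its size. Indeed, this sequence starts with $1$, and its minimal polynomial divides the characteristic polynomial.

**Theorem 12.** Let $a\in\mathbb F_q[D]$ be primitive of degree $m$, and let $b$ be coprime to $a$ with $\deg b\le m$. Then the systematic encoder $(1,\,b/a)$ has input-parity order exactly
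$$
1+\frac{q^m-1}{q-1}.
$$
For all large $J$, the $(J+1,1,m)$ code generated by $(a,\dots,a,b)$ has this same number as its Hamming order $\rho$.

*Proof.* The systematic encoder has the state diagram of $(a,b)$, with the first output serving as the information symbol. Its transitions are the vectors $(s_0,\dots,s_m)\in\mathbb F_q^{m+1}$. The information symbol is $\sum_ja_js_j$ and the parity symbol is $\sum_jb_js_j$. Let $A(x,y)$ be the IPWAM restricted to $\mathcal H_0$, in the basis of Lemma 2, and put $\tau=(q^m-1)/(q-1)$.

At $x=0$, only the transitions in the hyperplane $\sum_ja_js_j=0$ remain. Since $a$ is primitive, they fix the zero state and permute the $\tau$ lines of the state space in one cycle. The parity symbol is a nonzero linear functional on this hyperplane, because $b$ is not a scalar multiple of $a$. It is therefore nonzero on exactly $w=q^{m-1}$ lines. As $\gcd(q^{m-1},\tau)=1$, condition 1 of Lemma 11 holds.

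Condition 2 holds because the only transition from the zero state to itself is the zero transition. Condition 3 holds because $\Lambda^{IP}(1,1)^m$ is the all-one matrix, whose eigenvalues are $0$ and $q^m$.

Hence $(W_N^{IP}(y^J,y))$ has order $\tau+1$ for large $J$. These are the Hamming path counts of $(a,\dots,a,b)$, with $J$ copies of $a$. The input-parity statement follows from Fact 1 and Lemma 2. ∎

### B. Hamming Enumerators at a Fixed Length

In the Hamming statement of Theorem 12, the length depends on $m$. At a fixed length we lose only a factor of about $q/(q-1)$.

**Theorem 13.** For every $q$ and every $m\ge3$, there is a $(q^2+q,1,m)$ CC over $\mathbb F_q$ with $\rho(\mathcal C)\ge q^{m-1}$.

*Proof.* Let $b$ be primitive of degree $m-1$, and put $a=(1-D)b$ and $\tau=q^{m-1}-1$. The span of $a,b,1$ has $q^2+q+1$ one-dimensional subspaces. Form $G$ by taking one nonzero polynomial from each of them, except the one containing $a$. The entries include a constant and a polynomial of degree $m$, so $G$ is a minimal basic encoder with $m$ memory symbols.

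Let $\sigma_t=((ua)_t,(ub)_t,u_t)$. The output weight at time $t$ is $0$ if $\sigma_t=0$. Otherwise it is $q^2-1$ or $q^2$, according as $(ua)_t$ is nonzero or zero. A zero-to-zero path of length $N\ge1$ therefore has weight $q^2N-e$, where
$$
e=q^2\,|\{0\le t<N:\sigma_t=0\}|+\mathrm{wt}(ua).
$$
Since $a$ divides no monomial, $e\ge2$.

Suppose $e=2$. Then $\mathrm{wt}(ua)=2$, and $\sigma_0$ and $\sigma_{N-1}$ are nonzero. It follows that $ua$ is supported on $\{0,N-1\}$. Divisibility by $1-D$ gives $ua=\beta(1-D^{N-1})$ with $\beta\ne0$. Such a $u$ exists exactly when $N-1$ is a positive multiple of $\tau$. Conversely, in that case $ub=\beta(1+D+\dots+D^{N-2})$, so no $\sigma_t$ vanishes and $e=2$.

Thus for $N\ge1$,
$$
\eta^{q^2N}W_N(1/\eta)=\eta^2(d_N+O(\eta)),
$$
where $d_N=q-1$ if $N-1$ is a positive multiple of $\tau$, and $d_N=0$ otherwise. The matrix $(d_{1+j+l})_{0\le j,l\le\tau}$ is supported on its antidiagonal and its lower right corner. Its determinant is $\pm(q-1)^{\tau+1}\ne0$. The corresponding Hankel minor of $(W_N)$ is then nonzero, so $\rho(\mathcal C)\ge\tau+1$. ∎

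## VI. Quantum Convolutional Codes

We follow [6, Sec. IV] and ignore the phases of Pauli operators. A quantum CC with $m$ memory qubits is defined by a Clifford seed transformation $U$ on $n+m$ qubits. Besides the memory, its inputs are $k$ logical qubits, $c$ entangled qubits, and $n-k-c$ ancillas.

The WAM is indexed by the $4^m$ Pauli operators on the memory. Its $(M,M')$ entry is the sum of $y^{\mathrm{wt}(P)}$ over the operators $P$ with
$$
P\otimes M'=U(M\otimes L\otimes S^Z\otimes I^{\otimes c})U^\dagger .
$$
Here $L$ is any Pauli operator on the logical qubits, and $S^Z$ is any product of $I$ and $Z$ on the ancillas. The order is defined as before, with the identity operator as the zero state.

The dual code exchanges the logical and the entangled qubits. The quantum MacWilliams identity of [6] says that $\Lambda_{\mathcal C^\perp}(y)$ is conjugate, by the Fourier transform, to
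$$
\frac{(1+3y)^n}{2^{n+k-c}}\,\Lambda_{\mathcal C}\!\left(\frac{1-y}{1+3y}\right). \tag{10}
$$

**Theorem 14.** For every $m\ge1$ there are an integer $n$ and a quantum CC $\mathcal C$ with $m$ memory qubits, $k=n-1$, and $c=0$, such that the WAMs of $\mathcal C$ and $\mathcal C^\perp$ have irreducible characteristic polynomials over $\mathbb C(y)$. Both codes have order $4^m$.

*Proof.* Let $a$ be a primitive binary polynomial of degree $2m$, and put $\tau=4^m-1$. Let $n=1+h+J$, where $h\ge0$ and $J$ are chosen below. For $s=(s_0,\dots,s_{2m})\in\mathbb F_2^{2m+1}$, define
$$
\begin{aligned}
M_s&=\bigotimes_{j=1}^mX^{s_j}Z^{s_{j+m}},\qquad M'_s=\bigotimes_{j=0}^{m-1}X^{s_j}Z^{s_{j+m}},\\
P_s&=X^{s_0+s_{2m}}Z^{s_m}\otimes(Z^{s_0})^{\otimes h}\otimes\big(Z^{\sum_ja_js_j}\big)^{\otimes J}.
\end{aligned}
$$
We want a seed transformation that maps $M_s\otimes I^{\otimes n-1}\otimes Z^{s_0}$ to $P_s\otimes M'_s$ for all $s$. Both operators depend linearly and injectively on $s$.

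For two vectors $s$ and $s'$, write $[j,l]=s_js'_l+s_ls'_j$. The symplectic product of the two inputs is $\sum_{j=1}^m[j,j+m]$. That of the two outputs is
$$
[0,m]+[2m,m]+\sum_{j=0}^{m-1}[j,j+m]=\sum_{j=1}^m[j,j+m].
$$
By Witt's theorem, this isometry extends to a symplectic automorphism on $n+m$ qubits. Every such automorphism is induced by a Clifford operator $U$. Let $\mathcal C$ be the code with seed $U$, one ancilla, and $n-1$ logical qubits.

The dual has no logical qubits, so its WAM counts exactly the transitions indexed by $s$. Marking the last $J$ qubits together by $x$, we can write this WAM as $A(y^J,y)$ with $A=A_0+xA_1$.

The transitions in $A_0$ satisfy $\sum_ja_js_j=0$. They fix the zero state and run through the other $\tau$ states in one cycle. Let $w_0$ be the total weight of the first qubit around this cycle. Each of the next $h$ qubits contributes weight $2^{2m-1}$, which is invertible modulo $\tau$. We can therefore choose $h$ so that
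$$
w=w_0+h\,2^{2m-1}\equiv1\pmod\tau .
$$
This gives condition 1 of Lemma 11. Only $s=0$ leads from the zero state to itself, and $A(1,1)^{2m}$ is the all-one matrix. So conditions 2 and 3 hold as well.

For large $J$, the characteristic polynomial of $\Lambda_{\mathcal C^\perp}(y)$ is thus irreducible. The substitution in (10) is an automorphism of $\mathbb C(y)$, and the scalar factor only rescales the eigenvalues. Hence the characteristic polynomial of $\Lambda_{\mathcal C}(y)$ is irreducible too. The orders follow from the observation after Lemma 11. ∎

## VII. Conclusion

We have determined how far the matrices in the MacWilliams identities of [4]–[6] can be reduced while their powers still generate the path counts. The worst-case size is exactly $2^m$ for binary codes of every length and rate. With the length unrestricted, it is exactly $1+(q^m-1)/(q-1)$ over $\mathbb F_q$ and exactly $4^m$ for quantum codes. For almost all binary codes of rate $1/n$, the possible saving is at most a subexponential factor.

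These bounds concern enumerators that record path length, and we have not bounded the degree of the one-variable function $W_{\rm free}(y,1)$. The typical order for $k>1$ also remains open, as does the exact maximum Hamming order at a fixed length for nonbinary and quantum codes.
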